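# Worst-Case Mixing Times of Conditional Markov Chains with Linear Features and Gaussian Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear features with Gaussian observations are the standard example of a Conditional Markov Chain with unbounded feature functions. Sinn and Chen [1] studied the mixing of such models. This paper asks how slow the mixing can be when the weight $\lambda$ of a fixed linear feature grows. For $k$ hidden states and independent standard Gaussian observations in $\mathbb{R}^d$, we construct models whose mixing time has order $\lambda^\theta$, where $\theta=\min\{d,\max\{1,\lfloor k/2\rfloor-1\}\}$. No model of this kind has a larger exponent if $k\ge400$. The same holds for every $k$ if there are no offsets and the transitions out of each state have distinct coefficient vectors. In all cases the exponent is at most $k-1$.

## 1 Introduction

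A Conditional Markov Chain (CMC), or Linear-Chain Conditional Random Field [2], describes hidden states given observations through a product of positive matrices. The speed at which this product approaches rank one controls the correlations between hidden states. It also controls how many observations are needed to compute a marginal distribution.

An asymptotic theory for bounded features was developed in [3]. [1] turns to unbounded features, with linear features and Gaussian observations as the motivating case. Its Theorem 2 concerns sums of conditional covariances, and its Theorem 3 the error of a finite observation window. The covariance bound multiplies one-step contraction coefficients. For a linear feature of weight $\lambda$, with $k$ states and $d$-dimensional observations, this method gives a worst-case mixing time of $O(\lambda^{\min\{d,(k-1)^2\}})$. Later work on Markov chains in random environments [4,5] takes a minorization condition as given and studies the decay in the time lag. The limit $\lambda=\infty$ belongs to max-plus algebra, where loss of memory holds generically [6,7]. It can fail when transitions share their coefficients, and we know of no earlier result that determines how slow the mixing can then be.

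The present paper treats independent Gaussian observations and a fixed feature whose weight tends to infinity. The relevant exponent turns out to be

$$\theta=\min\bigl\{d,\ \max\{1,\lfloor k/2\rfloor-1\}\bigr\}.$$

Sec. 2 defines the mixing time. Sec. 3 constructs models in which covariances and, for $k\ge4$, window errors stay bounded away from zero for a time of order $\lambda^\theta$. This limits any improvement of Theorems 2 and 3 in [1]. Sec. 4 relates mixing to faces of polytopes and lowers the general upper exponent from $(k-1)^2$ to $k-1$. Sec. 5 proves the matching bound $O(\lambda^\theta)$ for $k\ge400$, and for every $k$ under an assumption that our examples satisfy. Sec. 6 states what remains open.

## 2 Conditional Markov Chains with linear features

**Preliminaries.** Let $\mathcal Y$ be a set of $k\ge2$ hidden states. We make two assumptions throughout.

(A1) The matrix $M(x)$ has entries $m(x,i,j)=\exp(\nu_{ij}+\lambda\langle w_{ij},x\rangle)$, with fixed offsets $\nu_{ij}\in\mathbb R$ and vectors $w_{ij}\in\mathbb R^d$.

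(A2) The observations $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ are independent standard Gaussian vectors in $\mathbb R^d$.

Equivalently, a model with affine features is fixed and the observations have standard deviation $\lambda$. Asymptotic statements refer to $\lambda\to\infty$. Positive constants $c,C$ may depend on $\nu$ and $w$, but not on $\lambda$. The next assumption is used only where stated.

(A3) All offsets are zero, and $w_{ij}\ne w_{ij'}$ whenever $j\ne j'$.

**Definition.** The *weight* of a path $(y_s,\dots,y_t)$ is $\prod_{u=s+1}^t m(X_u,y_{u-1},y_u)$. Given $\boldsymbol X$, the probability that the hidden states follow this path is proportional to its weight times $\alpha_s(y_s)\beta_t(y_t)$. Here $\alpha_s$ and $\beta_t$ are the almost sure limits of

$$M(X_s)^T\cdots M(X_{s-n})^T\mathbf 1\qquad\text{and}\qquad M(X_{t+1})\cdots M(X_{t+n})\mathbf 1,$$

normalized to have sum one. As in [1], $\mathbb P^{(0:n)}$ denotes the approximation based on $X_0,\dots,X_n$. It gives each path $(y_{-1},\dots,y_n)$ a probability proportional to its weight. Its limit is $\mathbb P^{(0:\infty)}$.

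**Basic properties.** For a positive matrix $P$ put

$$\phi(P)=\min_{i,i',j,j'}\frac{p_{ij}p_{i'j'}}{p_{i'j}p_{ij'}},\qquad \tau(P)=\frac{1-\sqrt{\phi(P)}}{1+\sqrt{\phi(P)}}.$$

Birkhoff's coefficient $\tau$ satisfies $\tau(PQ)\le\tau(P)\tau(Q)$ (see Chapter 3 of [8]). Let $G_n=M(X_1)\cdots M(X_n)$, with $\tau(G_0):=1$, and define the *mixing time*

$$T(\lambda)=\min\{n:\mathbb E[\tau(G_n)]\le1/2\}.$$

By independence, $\mathbb E[\tau(G_n)]$ is submultiplicative, so it is at most $2^{-\lfloor n/T(\lambda)\rfloor}$. Hence $T(\lambda)$ controls both quantities studied in [1].

**Proposition 1.** *Suppose that* (A1) *and* (A2) *hold. Let $g:\mathbb R^d\times\mathcal Y\to\mathbb R$ satisfy $\bar g:=\mathbb E[\max_y|g(X_0,y)|]<\infty$. Then, for $n\ge1$,*

$$\mathbb E\bigl|\operatorname{Cov}(g(X_0,Y_0),g(X_n,Y_n)\mid\boldsymbol X)\bigr|\le4\bar g^2\,2^{-\lfloor(n-1)/T(\lambda)\rfloor},$$

*and the sum over $n$ is at most $8\bar g^2T(\lambda)$. Moreover, for $0\le t<n$ and $A\subset\mathcal Y$,*

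$$\mathbb E\bigl|\mathbb P^{(0:\infty)}(Y_t\in A\mid\boldsymbol X)-\mathbb P^{(0:n)}(Y_t\in A\mid\boldsymbol X)\bigr|\le4\cdot2^{-\lfloor(n-t)/T(\lambda)\rfloor}.$$

*Proof.* Suppose two probability vectors satisfy $p_ip'_j\ge\phi\,p_jp'_i$ for all $i,j$. Summing over $j$ gives $p\ge\phi p'$, so their total variation distance is at most $1-\phi\le4\tau$.

This applies, with $\phi=\phi(G_n)$, to the conditional laws of $Y_n$ given two values of $Y_0$. The covariance is therefore bounded in absolute value by

$$4\max_y|g(X_0,y)|\cdot\tau(G_{n-1})\cdot\max_y|g(X_n,y)|,$$

and the three factors are independent. It also applies to the two laws of $Y_t$, since both backward vectors are positive combinations of the columns of $M(X_{t+1})\cdots M(X_n)$. □

## 3 Slowly mixing models

We divide the states into two sheets. A change of sheet will be expensive unless $\theta$ coordinates of the observation are close to zero at once.

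**Theorem 1.** *For every $k\ge2$ and $d\ge1$ there are a model satisfying* (A1)–(A3)*, a set $\mathcal Y_+\subset\mathcal Y$ and a constant $c>0$ such that, for large $\lambda$ and $1\le n\le c\lambda^\theta$,*

$$\mathbb E\bigl|\operatorname{Cov}(\mathbf 1(Y_0\in\mathcal Y_+),\mathbf 1(Y_n\in\mathcal Y_+)\mid\boldsymbol X)\bigr|\ge c.$$

*If $k\ge4$, then also*

$$\mathbb E\bigl|\mathbb P^{(0:\infty)}(Y_0\in\mathcal Y_+\mid\boldsymbol X)-\mathbb P^{(0:n)}(Y_0\in\mathcal Y_+\mid\boldsymbol X)\bigr|\ge c.$$

*In particular, $T(\lambda)=\Omega(\lambda^\theta)$ for every $k\ge2$.*

*Proof.* Let $K=\lfloor k/2\rfloor$. Split $\mathcal Y$ into sheets $\mathcal Y_+$ and $\mathcal Y_-$ of size $K$, with one spare state if $k$ is odd. All vectors will lie in $\mathbb R^\theta\subset\mathbb R^d$, and $x'$ denotes the projection of $x$ onto this subspace.

For $k\ge4$ we have $K\ge\theta+1$. Choose distinct $v_1,\dots,v_K$ whose convex hull contains the unit ball of $\mathbb R^\theta$. A transition within a sheet, to its $l$-th state, has vector $v_l$ and is called *regular*. For $k\le3$, write the sheets as $\{+1\}$ and $\{-1\}$ and put $w_{ij}=ij$ on these states. Such a transition is regular if $ij\,x'>0$.

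All remaining transitions get vectors of norm at most $1/2$. We let rows of the same sheet coincide. Apart from that, these vectors are chosen distinct from each other and from the $v_l$. With zero offsets, (A3) holds.

The regular transitions out of each sheet state have the same total weight $S(x)\ge e^{\lambda\|x'\|}$. The irregular transitions out of any state have total weight at most $q(x)S(x)$, where

$$q(x)=ke^{-\lambda\|x'\|/2},\qquad \mathbb E[q(X_0)]\le C\lambda^{-\theta}.$$

Consider a nonempty interval of observations, divide all path weights by $\prod_tS(X_t)$, and put $Q=\sum_tq(X_t)$. The regular paths starting in either sheet then have total weight $K$. Splitting at the first irregular transition shows that all other paths together weigh at most $kQe^Q$.

Call $t$ a *reset* if $\|X_t'\|\le1/\lambda$. This has probability of order $\lambda^{-\theta}$. Let $t_-$ be the last reset before $0$ and $t_+$ the first reset after $n$, and take $Q$ over $t_-<t<t_+$. Given $\eta\in(0,1)$, let $N=\lfloor\epsilon\lambda^\theta\rfloor$ and $n\le N$. The event $\{t_-\ge-N,\ t_+\le n+N\}$ has probability at least $c(\epsilon)>0$. Conditionally on it, $Q$ has mean at most $C\epsilon$. Choosing $\epsilon$ small and using Markov's inequality gives

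$$\mathbb P(Q\le\eta)\ge c(\eta)>0.\tag{1}$$

At a reset, the entries of $M$ lie between two positive constants. So do the entries of $\alpha_{t_-}$ and $\beta_{t_+-1}$. On $\{Q\le\eta\}$, each of the two families of regular paths therefore has conditional probability at least $c_1$, and the remaining paths have probability at most $C_1\eta$. Here $c_1,C_1$ do not depend on $\eta$.

The two families occupy opposite sheets at all times. The covariance of two indicators is $p_{11}p_{00}-p_{10}p_{01}$, so its absolute value is at least $c_1^2-C_1^2\eta^2$. For small $\eta$, (1) gives the first claim. The bound on $T(\lambda)$ then follows from Proposition 1.

Now let $k\ge4$, and put $z=\lambda X'_{t_+}$ and $y=\beta_{t_+}$. On the two sheets, $M(X_{t_+})y$ takes the values

$$B_\pm(z,y)=\sum_je^{\langle w_{\pm,j},z\rangle}y_j,$$

where $w_{\pm,j}$ is the common row of a sheet. On $\{Q\le\eta\}$, the two probabilities in the second claim equal $B_+/(B_++B_-)+O(\eta)$ and $1/2+O(\eta)$.

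Each column contributes a vector that occurs nowhere else in these two rows. By linear independence of exponentials, $B_+(\cdot,y)\not\equiv B_-(\cdot,y)$ on the unit ball for every probability vector $y$. By compactness,

$$\min_y\int_{\|z\|\le1}\Bigl|\frac{B_+}{B_++B_-}-\frac12\Bigr|\,dz>0.$$

Given $t_+$ and all observations other than $X_{t_+}$, the density of $z$ is bounded below on the unit ball. Taking $\eta$ small and using (1) completes the proof. □

The effect also shows in the likelihood. For even $k\ge4$, set the irregular vectors to zero instead. The rows of $M(x)$ then have equal sums, so given $\boldsymbol X$ the sheet changes independently at each step, with probability $K/(K+S(X_t))$. The mean $\bar q$ of this probability has order $\lambda^{-\theta}$. Add the sign of the sheet as a feature with weight zero. The covariance series that Theorem 6 of [1] gives for its diagonal Hessian entry is

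$$-\Bigl(1+2\sum_{n\ge1}(1-2\bar q)^n\Bigr)=-\frac{1-\bar q}{\bar q},$$

which has order $\lambda^\theta$ although the added feature is bounded.

## 4 Ties between paths

For large $\lambda$, a product of fixed length is close to rank one when enough paths are nearly tied for the largest weight. We describe ties by faces of polytopes, as is done for parametric inference in [9].

The *word* of a path $(y_0,\dots,y_n)$ is $(w_{y_0y_1},\dots,w_{y_{n-1}y_n})\in\mathbb R^{dn}$, and its components are its *letters*. For nonempty $U,V\subset\mathcal Y$, let $\Pi_n(U,V)$ be the convex hull of the words of paths from $U$ to $V$. Faces are nonempty and include the polytope itself. We use the following standard facts [10]:

- A face of a face is a face, and so is the preimage of a face under a projection of polytopes.
- A polytope of dimension $\delta$ has a connected edge graph, in which every vertex has at least $\delta$ neighbours.

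Relations on $\mathcal Y$ are composed from left to right. We write $SR$ for the image of a set $S$ under $R$, and $\operatorname{dom}R$ and $\operatorname{im}R$ for the two projections of $R$. For $F\subset\mathbb R^{dn}$, let $[F]$ consist of the pairs $(y_0,y_n)$ joined by a path whose word lies in $F$.

A relation has *cost at most $\kappa$* if it equals $[F]$ for a face $F$ of some $\Pi_n(\mathcal Y,\mathcal Y)$ with $\dim F\le\kappa$. Relations of cost zero are *free*. The identity is free, corresponding to $n=0$. A *rectangle* is a nonempty relation of the form $A\times A'$.

**Lemma 1.** *Let $R,R'$ have costs at most $\kappa,\kappa'$, and let $H$ be a face of $\Pi_m(\operatorname{im}R,\operatorname{dom}R')$ with $m\ge1$. Then $R[H]R'$ has cost at most $\kappa+\dim H+\kappa'$.*

*Proof.* Write $R=[F]$ and $R'=[F']$, with path lengths $n$ and $n'$. Intersecting $\Pi_{n+m+n'}(\mathcal Y,\mathcal Y)$ with $F\times\mathbb R^{dm}\times F'$ gives a face. The middle parts of its paths are exactly the paths from $\operatorname{im}R$ to $\operatorname{dom}R'$, so it projects onto $\Pi_m(\operatorname{im}R,\operatorname{dom}R')$. The preimage of $H$ is a face contained in $F\times H\times F'$, and its relation is $R[H]R'$. □

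The next lemma turns cost into probability. We write $\mathbf 1_R$ for the zero-one matrix of $R$, and $\asymp$ for entrywise equality up to constant factors. Fix $\epsilon>0$ such that $|\langle w_{ij},x\rangle|\le1/4$ for all $i,j$ whenever $\|x\|\le\epsilon$.

**Lemma 2.** *Let $F$ be a face of $\Pi_n(\mathcal Y,\mathcal Y)$ and $\omega\in F$. For large $\lambda$ there is a set $D\subset\mathbb R^{dn}$ of Gaussian measure at least $c\lambda^{-\dim F}$ such that*

$$M(x_0)M(x_1)\cdots M(x_{n+1})\asymp e^{\lambda\langle\omega,x\rangle}\,M(x_0)\,\mathbf 1_{[F]}\,M(x_{n+1})\tag{2}$$

*whenever $x=(x_1,\dots,x_n)\in D$ and $\|x_0\|,\|x_{n+1}\|\le\epsilon$. Consequently, if some rectangle has cost at most $\kappa$, then $T(\lambda)=O(\lambda^\kappa)$.*

*Proof.* Choose $z$ such that $\langle\omega'-\omega,z\rangle$ is zero for words $\omega'\in F$ and at most $-2$ for all other words. Let $L$ be the linear space parallel to $F$, and put

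$$D=\{z+p+p':\ p\in L,\ \|p\|\le1/\lambda,\ p'\perp L,\ \|p'\|\le\eta\}$$

for a small fixed $\eta$. This set has the required measure. For $x\in D$, the quantity $\langle\omega'-\omega,x\rangle$ is $O(1/\lambda)$ for words in $F$ and at most $-1$ for other words.

Fix the two outer states. The paths whose inner word lies in $F$ give the right side of (2), up to constants. Such paths exist, and each has weight at least $c\,e^{\lambda(\langle\omega,x\rangle-1/2)}$. Each of the boundedly many other paths has weight at most $Ce^{\lambda(\langle\omega,x\rangle-1/2)}$. This proves (2).

If $[F]$ is a rectangle, the right side of (2) has rank one, so $\phi$ of the left side is bounded below. Thus $\mathbb E[\tau(G_{n+2})]\le1-c\lambda^{-\dim F}$, and submultiplicativity gives the last claim. □

The analysis rests on the number

$$\delta=\min\{\dim\Pi_1(\operatorname{im}R,\operatorname{dom}R'):\ R,R'\text{ free}\}.$$

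A *forward word* from $U$ is a word whose initial segment of length $t$ is a vertex of $\Pi_t(U,\mathcal Y)$ for every $t\ge1$. *Backward words* to $V$ are defined in the same way, using final segments and $\Pi_t(\mathcal Y,V)$.

**Lemma 3.** *If $R$ is free, there are at least $(\delta+1)^n$ forward words of length $n$ from $\operatorname{im}R$. The same bound holds for backward words to $\operatorname{dom}R$.*

*Proof.* Let $U=\operatorname{im}R$, and let $\omega$ be a forward word of length $t\ge0$. By Lemma 1, $R[\omega]$ is free, and its image is $U[\omega]$. The face of $\Pi_{t+1}(U,\mathcal Y)$ above $\omega$ is $\{\omega\}\times\Pi_1(U[\omega],\mathcal Y)$. Its dimension is at least $\delta$, so it has at least $\delta+1$ vertices. Each is a forward word. The backward case is symmetric. □

**Theorem 2.** *Suppose that* (A1) *and* (A2) *hold. Then $T(\lambda)=O(\lambda^\delta)$ and $\delta\le\min\{d,k-1\}$.*

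*Proof.* Take $R,R'$ attaining $\delta$, and let $H$ be the whole polytope $\Pi_1(\operatorname{im}R,\operatorname{dom}R')$. Then $R[H]R'=\operatorname{dom}R\times\operatorname{im}R'$ is a rectangle of cost at most $\delta$, and Lemma 2 applies.

Clearly $\delta\le d$. There are only $k^{n+1}$ paths of length $n$, so Lemma 3 gives $(\delta+1)^n\le k^{n+1}$ for all $n$. Hence $\delta\le k-1$. □

## 5 The optimal exponent

If $\delta\le\lfloor k/2\rfloor-1$, Theorem 2 already gives $T(\lambda)=O(\lambda^\theta)$. The lemmas of this section concern the remaining case,

$$\delta\ge\lfloor k/2\rfloor.\tag{3}$$

Here $d\ge\lfloor k/2\rfloor$, so $\theta=\max\{1,\lfloor k/2\rfloor-1\}$. We will see that (3) leaves no room for two separate sheets. A short sequence of ties of cost one can then replace a single expensive tie.

### 5.1 Channels

The following construction adapts the use of minimal blocks, or magic words, in symbolic dynamics [11,12]. Choose a free relation $E$ for which the family $\mathcal L=\{SE:S\subset\mathcal Y\}$ has as few members as possible. Put $U=\operatorname{im}E$ and $V=\operatorname{dom}E$. The minimal nonempty members $A_1,\dots,A_r$ of $\mathcal L$ are called *channels*.

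Suppose that $Z$ is a relation for which $EZE$ is free. The map $A\mapsto AZE$ sends $\mathcal L$ into itself, and it is onto by the choice of $E$. As a bijection preserving unions, it preserves inclusion in both directions. It therefore fixes $U$ and permutes the channels. By Lemma 1 this applies to $Z=[\omega]$ for each vertex $\omega$ of each $\Pi_m(U,V)$. Letting permutations act on the right, we write

$$A_a[\omega]E=A_{a\pi_\omega}.$$

For such $\omega$ and any $a$, there is a pair $(i,j)\in[\omega]$ with $i\in A_a$ and $\{j\}E\ne\emptyset$. Minimality gives $\{j\}E=A_{a\pi_\omega}$. If $i$ also lies in $A_{a'}$, then $A_{a\pi_\omega}\subset A_{a'\pi_\omega}$, so $a'=a$.

Let $U_a$ be the set of states that lie in $A_a$ and in no other channel, and let $V_a=\{j:\{j\}E=A_a\}$. Each of these two families is disjoint, and we have shown that

$$[\omega]\cap(U_a\times V_{a\pi_\omega})\ne\emptyset.\tag{4}$$

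In particular, every $U_a$ is nonempty and $r\le k$.

**Lemma 4.** *Suppose that* (3) *holds. Then the channels cover $U$. Moreover, there is an $n$ such that, for all $a,b$, some vertex $\omega$ of $\Pi_n(U,V)$ has $a\pi_\omega=b$.*

*Proof.* Since $\delta+1>k/2$, we can fix $n$ with $(\delta+1)^{2n}>(k/2)^{2n+2}$. Fix a channel $A_a$ and a state $j\in U$.

Let $\omega$ be a forward word of length $n$ from $U$. Two applications of Lemma 1 give a letter $\ell$ such that $E[\omega][\ell]E$ is free. Hence $A_a[\omega][\ell]E\ne\emptyset$, and $\omega$ is the word of a path starting in $A_a$.

Similarly, for a backward word $\omega'$ of length $n$ to $V$, some $E[\ell][\omega']E$ is free. Hence $U[\ell][\omega']E=U$, and $\omega'$ is the word of a path ending in a state $i$ with $(i,j)\in E$.

By Lemma 3 we obtain two families of at least $(\delta+1)^n$ paths each. Let them visit $p_t$ and $q_t$ states, respectively, at time $t$. If the families never met, then $p_t+q_t\le k$ for every $t$, and

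$$(\delta+1)^{2n}\le\prod_{t=0}^np_tq_t\le(k/2)^{2n+2},$$

contrary to the choice of $n$. So a forward path and a backward path meet at some time $t$.

Follow the first path up to $t$ and the second afterwards. The resulting word $\omega''$ lies in $\Pi_n(U,V)$. It is a vertex of the larger polytope $\Pi_t(U,\mathcal Y)\times\Pi_{n-t}(\mathcal Y,V)$, where a factor of length zero is a point. It is therefore a vertex of $\Pi_n(U,V)$, and

$$j\in A_a[\omega'']E=A_{a\pi_{\omega''}}.$$

This proves the first claim. The second follows by taking $j\in U_b$. □

A *move* replaces a relation $R$ by $R[H]E$, where $H$ is a face of some $\Pi_m(U,V)$. Starting from $E$, moves preserve the domain $V$ and the image $U$. By Lemma 1, each move adds at most $\dim H$ to the cost.

A sequence of moves *carries $a$ to $b$* if one vertex can be chosen from each face so that the product of their permutations maps $a$ to $b$. A row containing $A_a$ is then turned into a row containing $A_b$. Every nonempty row of $E$ contains a channel. By Lemma 4, a sequence that carries every $a$ to every $b$ therefore turns $E$ into the rectangle $V\times U$.

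Let $\Gamma$ be the group generated by all $\pi_\omega$. Since it is finite, each of its elements is realized by moves of cost zero. Let $\Sigma$ consist of all $\Gamma$-conjugates of the permutations $\pi_\omega^{-1}\pi_{\omega'}$, where $\omega,\omega'$ are adjacent vertices of some $\Pi_m(U,V)$. The set $\Sigma$ is closed under inverses and has two further properties:

- For each $\sigma\in\Sigma$, moves of total cost one carry every $a$ to both $a$ and $a\sigma$. Indeed, for $\sigma=\gamma^{-1}\pi_\omega^{-1}\pi_{\omega'}\gamma$, apply $\gamma^{-1}\pi_\omega^{-1}$, then the edge, then $\gamma$.
- The group generated by $\Sigma$ is transitive. Edge graphs are connected, so it contains $\pi_\omega^{-1}\pi_{\omega'}$ for any two vertices of the polytope in Lemma 4.

Start with $S=\{1\}$ and repeatedly replace $S$ by $S\cup S\sigma$, for some $\sigma\in\Sigma$. Let $\sigma_1,\dots,\sigma_B$ be a shortest sequence that reaches all channels. By transitivity, $B\le r-1$. The moves for

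$$\sigma_B^{-1},\dots,\sigma_1^{-1},\sigma_1,\dots,\sigma_B\tag{5}$$

carry every channel to channel $1$, and from there to every channel. Thus **the rectangle $V\times U$ has cost at most $2B$.**

### 5.2 Many hidden states

When $r$ is large, the bound $B\le r-1$ is too weak. In that case a typical channel has few states of its own, which forces the permutations to spread sets quickly. The proof below uses subadditivity and averaging of $|S\sigma\setminus S|$, an idea from the study of subset sums [13].

**Lemma 5.** *Suppose that* (3) *holds, and put $\Delta=\delta r^2/k^2$. For every nonempty proper subset $S$ of $\{1,\dots,r\}$,*

$$\max_{\sigma\in\Sigma}|S\sigma\setminus S|\ge\min\Bigl\{\frac{|S|(r-|S|)}{2r},\ \frac\Delta8\Bigr\}.$$

*Proof.* Choose a vertex $\ell_0$ of $\Pi_1(U,V)$ and distinct neighbours $\ell_1,\dots,\ell_\delta$. Let

$$\sigma=\gamma\,\pi_{\ell_p}\pi_{\ell_0}^{-1}\gamma^{-1}\in\Sigma,$$

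with $p\in\{1,\dots,\delta\}$ and $\gamma\in\Gamma$ independent and uniform. For a set $W$ of channels put

$$\partial W=\mathbb E|W\sigma\setminus W|=\tfrac12\,\mathbb E\sum_a|\mathbf 1_W(a)-\mathbf 1_W(a\sigma)|.$$

We first bound $\partial W$ in terms of $s=|W|$. For fixed $\gamma$, let

$$u=\sum_{a\in W\gamma}|U_a|,\qquad v=\sum_{b\in W\gamma\pi_{\ell_0}}|V_b|.$$

Consider the pairs $(a,p)$ with $a\in W\gamma$ and $a\pi_{\ell_p}\in W\gamma\pi_{\ell_0}$. By (4), each has a transition $(i,j)\in U_a\times V_{a\pi_{\ell_p}}$ with $w_{ij}=\ell_p$. This transition determines the pair, so there are at most $uv$ pairs. The mean of $|W\sigma\cap W|$ over $p$ is therefore at most

$$\min\{s,uv/\delta\}\le\sqrt{s/\delta}\;(u+v)/2.$$

Since $\Gamma$ is transitive, $u$ and $v$ both have mean at most $sk/r$. Hence

$$\partial W\ge f(s):=s\bigl(1-\sqrt{s/\Delta}\bigr).\tag{6}$$

The function $f$ increases on $[0,4\Delta/9]$.

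Let $t$ be the maximum in the lemma, put $s_0=\min\{|S|(r-|S|)/r,\ \Delta/4\}$, and suppose that $t<s_0/2$. The mean of $|S\setminus S\gamma|$ over the transitive group generated by $\Sigma$ is $|S|(r-|S|)/r$. So some element of this group has $|S\setminus S\gamma|\ge s_0$.

Build this element from the identity by multiplying on the left with members of $\Sigma$. Each step changes $|S\setminus S\gamma|$ by at most $t$. Some translate $S'$ of $S$ therefore satisfies

$$s_0\le|S\setminus S'|=|S'\setminus S|\le s_0+t\le3\Delta/8.$$

The indicators of these two differences are the positive and negative parts of $\mathbf 1_S-\mathbf 1_{S'}$. The triangle inequality, together with the conjugation invariance of $\sigma$, gives

$$\partial(S\setminus S')+\partial(S'\setminus S)\le\partial S+\partial S'\le2t.$$

By (6), the left side is at least $2f(s_0)\ge s_0$. This contradicts $t<s_0/2$. □

**Theorem 3.** *Suppose that* (A1) *and* (A2) *hold and $k\ge400$. Then $T(\lambda)=O(\lambda^\theta)$.*

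*Proof.* We may assume (3). By Lemma 2, it suffices to show $2B\le\lfloor k/2\rfloor-1$. This is clear if $2(r-1)\le\lfloor k/2\rfloor-1$. Otherwise $r\ge(k+3)/4$.

Grow $S$ using the permutations provided by Lemma 5. The number of steps that add at least $\Delta/8$ channels is at most

$$\frac{8r}{\Delta}=\frac{8k^2}{\delta r}\le\frac{64k^2}{(k-1)(k+3)}\le64.$$

Every other step, except possibly the last, multiplies $|S|/(r-|S|)$ by at least $3/2$. Before the last step, this ratio lies between $1/(r-1)$ and $r-1$. So there are at most $2\ln r/\ln(3/2)\le5\ln k$ such steps. Altogether $2B\le130+10\ln k$, which is at most $(k-3)/2$ for $k\ge400$. □

### 5.3 Distinct coefficient vectors

Theorem 3 places all the ties in (5) within one window of bounded length. Under (A3) they can be collected one at a time, so their number no longer affects the exponent.

**Theorem 4.** *Suppose that* (A1)–(A3) *hold. Then $T(\lambda)=O(\lambda^\theta)$ for every $k\ge2$.*

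*Proof.* It suffices to prove $T(\lambda)=O(\lambda)$ under (3). If $r=1$, then $E$ is a free rectangle and Lemma 2 applies. So let $r\ge2$.

Write $\otimes$ for matrix multiplication with sums replaced by maxima, and put $\widehat G_n=M(X_1)\otimes\cdots\otimes M(X_n)$. We first compare $G_n$ with $\widehat G_n$ by showing that

$$0\le\mathbb E\bigl[\ln\bigl(G_n(i,j)/\widehat G_n(i,j)\bigr)\bigr]\le Cn/\lambda.\tag{7}$$

Draw a path from $i$ to $j$ with probability proportional to its weight. The logarithm in (7) is minus the logarithm of the largest path probability, so it lies between zero and the entropy of the path. By (A3), the word determines the path. This entropy is therefore at most the sum of the entropies of the $n$ letters.

Let $p_\ell$ be the probability that the $t$-th letter equals $\ell$. The largest $p_\ell$ is at least $k^{-2}$. Use $-p\ln p\le1-p$ for this one and $-p\ln p\le\sqrt p$ for the others. The entropy of the letter is then at most

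$$2k\sum_{\ell\ne\ell'}\sqrt{p_\ell p_{\ell'}}\le2k\sum_{\ell\ne\ell'}e^{-|\ln(p_\ell/p_{\ell'})|/2},$$

where the sums run over letters of positive probability. Given the observations other than $X_t$, the variable $\ln(p_\ell/p_{\ell'})$ is Gaussian with standard deviation $\lambda\|\ell-\ell'\|$. Each term thus has mean $O(1/\lambda)$, which proves (7).

Next we bound $\phi(\widehat G_n)$. Denote the sequence (5) by $\rho_1,\dots,\rho_J$. For $\gamma\in\Gamma$ and $h\le J$, fix a relation $R_{\gamma,h}$ obtained from $E$ by moves of total cost one that carry every $a$ to both $a\gamma$ and $a\gamma\rho_h$. Lemma 2 provides blocks $(x_0,x,x_{m+1})$ for these finitely many relations. We call $x$ the *core* of a block. Formula (2) also holds for $\otimes$, because its sums have boundedly many terms.

Divide time into slots of a fixed length that accommodates every block. Suppose $h-1$ slots have been successful so far. The next slot is *successful* if it begins with a block for $R_h:=R_{\gamma,h}$, where $\gamma$ is chosen as follows. For $h=1$ it is the identity. For $h>1$, take the $m$ observations after the last successful core, up to and including the first observation of the present slot. Let $\omega_{h-1}$ be a vertex of $\Pi_m(U,V)$ that maximizes the inner product with these observations, and put $\gamma=\pi_{\omega_{h-1}}^{-1}$.

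Since $\gamma$ is determined before the new core is observed, each slot succeeds with conditional probability at least $c/\lambda$. For a large constant $C_0$ and $n=\lceil C_0\lambda\rceil$, there are $J$ successes by time $n$ with probability at least $3/4$. On this event, (2) gives, up to a common scalar factor,

$$\widehat G_n\asymp N_0\otimes\bigl(\mathbf 1_{R_1}\otimes N_1\otimes\cdots\otimes N_{J-1}\otimes\mathbf 1_{R_J}\bigr)\otimes N_J,$$

where the $N_h$ are the $\otimes$-products outside the successful cores.

For $1\le h<J$, only the entries of $N_h$ in $U\times V$ matter. Because the offsets vanish, their maximum $\mu_h$ is attained on all of $[\omega_h]\cap(U\times V)$. The matrix in parentheses is therefore zero outside $V\times U$, is at most $\prod_h\mu_h$ everywhere, and equals this value on

$$R_1[\omega_1]R_2\cdots[\omega_{J-1}]R_J.$$

This relation arises from $E$ by moves in which each $\pi_{\omega_h}$ is cancelled by the following $\gamma$. By the choice of (5), it equals $V\times U$. Hence $\widehat G_n$ is within constant factors of a matrix of rank one.

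By (7) and Markov's inequality, $\widehat G_n\le G_n\le C\widehat G_n$ entrywise with probability at least $3/4$. So $\phi(G_n)\ge c$ with probability at least $1/2$, and $\mathbb E[\tau(G_n)]\le1-c'$. Submultiplicativity gives $T(\lambda)=O(\lambda)$. □

Theorems 1–4 and Proposition 1 now combine as follows.

**Corollary 1.** *Fix $k$ and $d$ such that $k\ge400$, or $k=2$, or $d\le\max\{1,\lfloor k/2\rfloor-1\}$. Then every model satisfying* (A1) *and* (A2) *has mixing time $O(\lambda^\theta)$, and the covariance sums in Proposition 1 are $O(\lambda^\theta)$. Some model attains this order for both. Within the class of models that also satisfy* (A3)*, the same conclusions hold for all $k\ge2$ and $d\ge1$.*

## 6 Conclusions

In the cases of Corollary 1, we have determined the worst growth of the mixing time for linear features and independent Gaussian observations. The exponent grows like $k/2$ when $d$ is large, whereas one-step coefficients give $(k-1)^2$. The extremal models use two sheets, each with enough states to surround the origin in $\theta$ dimensions. Linearity is essential: with two states $\pm1$, the feature $\|x\|\,ij$ has mean covariances $(\mathbb E[\tanh(\lambda\|X_0\|)])^n$, and hence exponent $d$.

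Two questions remain open. For $3\le k<400$, without (A3) and with $d>\theta$, we only know that the worst exponent lies between $\theta$ and $\min\{d,k-1\}$. Also, our constants depend on the vectors $w_{ij}$. If these are all distinct, any vertex of their convex hull gives a free rectangle and $T(\lambda)$ stays bounded, but not uniformly in $w$. It would be interesting to find the best bound that depends only on $k$ and $\lambda\max_{i,j}\|w_{ij}\|$ for models without offsets.
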